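# Tipping in Sequences of Sets: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Correlated Repeated Unions model of Benson, Kumar, and Tomkins builds each set in a sequence from pieces of earlier sets, using recency weights $w_1\ge w_2\ge\cdots$ and a correlation probability $p$. Their main theorem concerns sequences of pairs. It asserts that if $\sum_i w_i<\infty$, then with probability 1 the process *tips*: a single pair eventually repeats forever.

We show that this statement is false for every $0<p<1$, already on three elements, and we give a short proof of a corrected statement. Summable weights give tipping with positive probability, and $\sum_i iw_i<\infty$ gives tipping with probability 1. For $0<p<1$, the latter hypothesis cannot be weakened to $\sum_i i^\delta w_i<\infty$ for any $\delta<1$.

## 1 INTRODUCTION

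People write to the same groups of colleagues and publish with the same groups of coauthors, with variations from one occasion to the next. The Correlated Repeated Unions (CRU) model [2] describes such behavior by random copying from the past. A basic question about any copying model is whether the variation lasts, or whether one pattern eventually displaces all others.

Theorem 5.3 of [2] addresses this question for sets of size two and decreasing weights. It claims that tipping has probability 1 whenever the weights are summable. The proof bounds from below the probability of tipping at a given time. That bound is positive, but it decays exponentially with the length of the history, so it does not imply that some attempt succeeds.

This gap cannot be closed. **The theorem is false as stated, so it has no proof at full strength.** We prove the following instead, for sequences of pairs with nonincreasing weights and no novel elements.

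| Weights | Further assumptions | Conclusion | Theorem |
|---|---|---|---|
| $\sum w_i<\infty$ | none | tipping has positive probability | 3.2(i) |
| $\sum iw_i<\infty$ | none | tipping has probability 1 | 3.2(ii) |
| $\sum w_i=\infty$ | none | almost surely, every pair that occurs does so infinitely often | 3.2(iii) |
| $w_i=(i+L)^{-\alpha}$, $1<\alpha<2$ | $p<1$, three elements, $L\ge L_0(p,\alpha)$ | tipping has probability less than 1 | 4.4 |

The positive results rest on one inequality and one telescoping product. If a pair holds a share $x$ of the weight, it is produced next with probability at least $x^3$, and these bounds telescope along a run. This replaces the explicit transition probabilities, the logarithmic estimate, and the double sum of [2].

The counterexample rests on the fact that partial copying favors rare elements. A second moment argument shows that, with a long enough memory, this advantage can keep three elements alive forever. No proof below uses a lemma from [2] or from other work on copying processes.

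## 2 THE CRU MODEL FOR PAIRS

Fix $0<p\le1$ and weights $w_1\ge w_2\ge\cdots\ge0$ with $w_1>0$. Write $W_t=\sum_{i=1}^t w_i$ and $W_\infty=\sum_{i\ge1}w_i$. The process starts from a given history of pairs $S_1,\dots,S_h$, and no novel elements arrive afterwards.

To generate $S_{t+1}$ for $t\ge h$, start with $R=\emptyset$ and repeat the following *round* until $|R|=2$.

1. Choose a *prototype* $S_m$, $m\le t$, with probability $w_{t+1-m}/W_t$.
2. Form a *draw* by keeping each element of $S_m$ independently with probability $p$.
3. Insert the elements of the draw into $R$ in uniformly random order, stopping if $|R|$ reaches 2.

Then set $S_{t+1}=R$. This is Algorithm 1 of [2] for sets of size two. Scaling all weights by a constant does not change the process.

The *share* of a pair at a given step is the probability that the prototype equals that pair. The share of an element is the probability that the prototype contains it. Every prototype yields a nonempty draw with the same probability $p(2-p)$. Hence the prototype of the first nonempty draw also has the distribution in step 1.

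The process *tips* if $(S_t)$ is eventually constant. There are finitely many possible pairs, so this is the event that only one pair occurs infinitely often.

## 3 ASYMPTOTIC TIPPING BEHAVIOR

### 3.1 The corrected theorem

We first bound the probability of a single repeat.

**Lemma 3.1.** *If a pair $A$ has share $x$, then the next set is $A$ with probability at least $x^3$.*

*Proof.* The first nonempty draw comes from a copy of $A$ with probability $x$. Suppose that it leaves one element of $A$ missing. Each later round supplies that element from a copy of $A$ with probability $xp$, and makes a nonempty draw from a different pair with probability at most $2(1-x)p$. All other rounds leave $R$ unchanged. The first of these two outcomes precedes the second with probability at least $x/(2-x)$, which is at least $x^2$ because $x(2-x)\le1$. $\square$

When $W_\infty<\infty$, define
$$\tau_n=\prod_{j=1}^n\left(\frac{W_j}{W_\infty}\right)^3,\qquad \tau_0=1 .$$

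**Theorem 3.2.** *For the process of Section 2, with any $0<p\le1$ and any initial history:*

*(i) If $W_\infty<\infty$, the process tips with probability at least $\tau_{h-1}>0$.*

*(ii) If $\sum_i iw_i<\infty$, the process tips with probability 1.*

*(iii) If $W_\infty=\infty$, then with probability 1 every pair that occurs does so infinitely often. In particular, so does every element of the initial history.*

*Proof.* (i) Condition on $S_1,\dots,S_{n+1}$, where $n+1\ge h$. If $S_{n+1}=\dots=S_{n+j}$, this pair has share at least $W_j/W_{n+j}$ at the next step. By Lemma 3.1, the $k$ sets following $S_{n+1}$ all equal it with probability at least
$$\prod_{j=1}^k\left(\frac{W_j}{W_{n+j}}\right)^3=\frac{\tau_n\tau_k}{\tau_{n+k}}\ \longrightarrow\ \tau_n\qquad(k\to\infty).\tag{1}$$
The limit holds because $\tau_{n+k}/\tau_k$ is a product of $n$ factors, each tending to 1. Now take $n=h-1$.

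(ii) Since $\sum_{j\ge1}(W_\infty-W_j)=\sum_i(i-1)w_i<\infty$, the products $\tau_n$ decrease to a limit $\tau>0$. By (1), at time $h$ and after each later change of pair, there is conditional probability at least $\tau$ of no further change. The probability of at least $k$ changes after time $h$ is therefore at most $(1-\tau)^k$, which tends to 0.

(iii) The series $\sum_t w_t/W_t$ diverges, because $\sum_{t=s+1}^T w_t/W_t\ge1-W_s/W_T\to1$ for every $s$. Fix $m$ and $s\ge\max(m,h)$. For $t\ge s$, whatever the past, the first round for $S_{t+1}$ copies all of $S_m$ with probability $p^2w_{t+1-m}/W_t\ge p^2w_t/W_t$. So the probability that $S_m$ never recurs after time $s$ is at most $\prod_{t\ge s}(1-p^2w_t/W_t)=0$. $\square$

Thus, if the initial history contains two different pairs, summability is equivalent to tipping having *positive* probability.

### 3.2 Beyond a finite first moment

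The identity in (1) also handles some weights with infinite first moment. This refinement is not used later.

**Theorem 3.3.** *If $W_\infty<\infty$ and $\sum_n\tau_n=\infty$, the process tips with probability 1. In particular, this holds for summable weights with $w_i\le W_\infty/(3i^2)$ for all large $i$.*

*Proof.* We cut the sequence into *streaks* of equal pairs, the first starting at time $h$. Suppose the current streak has length $j$ at time $t$. By Lemma 3.1, $S_{t+1}=S_t$ has conditional probability $q\ge(W_j/W_t)^3$. If this repeat occurs, extend the streak with probability $(W_j/W_t)^3/q$, using fresh randomness. In all other cases, start a new streak at time $t+1$. The streak thus continues with conditional probability exactly $(W_j/W_t)^3$.

Let $c_n$ be the probability that a streak starts at time $n+1$. By (1), an infinite streak exists with probability $F=\sum_n c_n\tau_n$. For $N\ge h-1$, time $N+1$ lies in exactly one streak, so (1) also gives
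$$1=\sum_{n=h-1}^N c_n\,\frac{\tau_n\tau_{N-n}}{\tau_N}.$$
Multiplying by $\tau_N$ and summing over $N\le K$ yields $\sum_{N=h-1}^K\tau_N\le F\sum_{N=0}^K\tau_N$. Letting $K\to\infty$ gives $F=1$.

Finally, the stated bound on $w_i$ gives $(W_j/W_\infty)^3\ge(1-\frac1{3j})^3\ge1-\frac1j$ for large $j$. Hence $\tau_n$ is at least a positive constant times $1/n$. $\square$

## 4 SUMMABLE WEIGHTS DO NOT FORCE TIPPING

Throughout this section, $0<p<1$ and the initial history involves exactly three elements $a,b,c$. An example is $S_1=\{a,b\}$, $S_2=\{b,c\}$. We say that the elements *coexist* if all three occur infinitely often. Coexistence rules out tipping. Put
$$\theta=\frac{1-p}{2-p}\in\left(0,\tfrac12\right),\qquad \lambda=1+\frac\theta2>1 .$$

### 4.1 Rare elements have an advantage

**Lemma 4.1.** *If an element has share $y$, it belongs to the next set with probability $q\ge \lambda y/(1+2y)$.*

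*Proof.* Call the element $a$. Let $s$ and $s'$ be the shares of $\{a,b\}$ and $\{a,c\}$, so that $y=s+s'$. A nonempty draw consists of one specified element of its prototype with probability $p(1-p)/(p(2-p))=\theta$. The first nonempty draw therefore contains $a$ with probability $(1-\theta)y$. It equals $\{b\}$ with probability $\theta(1-s')\ge\theta(1-y)$.

When $R=\{b\}$, a round completes the pair with probability
$$p(1-s')+p(2-p)s'\le p(1+y),$$
and completes it with $a$ with probability
$$ps+\left(p(1-p)+\tfrac12p^2\right)s'\ge p\left(s+\tfrac12s'\right).$$
So $a$ is the second element with probability at least $(s+s'/2)/(1+y)$. Adding the symmetric contribution from $R=\{c\}$ gives
$$q\ge(1-\theta)y+\theta\,\frac{1-y}{1+y}\cdot\frac{3y}2
= y\,\frac{\lambda+(1-\frac52\theta)y}{1+y}
\ge y\,\frac{\lambda-y/4}{1+y}\ge\frac{\lambda y}{1+2y}.$$
The last step uses $(\lambda-y/4)(1+2y)-\lambda(1+y)=y(\lambda-\frac14-\frac y2)\ge0$. $\square$

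### 4.2 A criterion for coexistence

Assume that the weights are positive and summable, and scale them so that $W_\infty=1$. Let $v$ be an auxiliary probability distribution on the positive integers; the first counterexample will simply use $v=w$. With $*$ denoting convolution, define
$$u=v+v*v+v*v*v+\cdots,\qquad \sigma=\sum_{i\ge1}u_i^2,\qquad \rho=\sum_{i\ge1}\frac{v_i^2}{w_i}.$$

**Lemma 4.2.** *If $\rho+8\sigma<\lambda$ and $\sqrt n\sum_{i\ge n}v_i\to\infty$, then coexistence has positive probability.*

*Proof.* Let $k$ be large. Every pair has positive probability at every step. We may therefore condition on the initial history being followed by a fixed block of $3k$ sets in which each pair occurs $k$ times. Renumber time so that this block ends at time 0. By a union bound, it suffices to show that any one element, say $a$, occurs only finitely often with probability less than $1/3$.

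*A martingale.* Let $B$ be the set of the $2k$ times in the block at which $a$ occurs. For $m\le0$, put $Z_m=\mathrm{Ind}[m\in B]$, where $\mathrm{Ind}$ denotes an indicator. For $n\ge1$, let $y_n>0$ be the share of $a$ when $S_n$ is generated, and let $q_n>0$ be the probability that $a\in S_n$ given the past. Define
$$z_n=\sum_{m<n}v_{n-m}Z_m,\qquad Z_n=\frac{z_n}{q_n}\,\mathrm{Ind}[a\in S_n],\qquad D_n=Z_n-z_n .$$
Each of these variables takes finitely many values. The $D_n$ are martingale differences, so they are orthogonal with mean zero, and $\mathbb ED_n^2\le\mathbb EZ_n^2$. Write $Q_N=\sum_{n=1}^N\mathbb EZ_n^2$.

The contribution of the block to $z_n$ is $g_n=\sum_{m\in B}v_{n-m}\le1$. Its total $G=\sum_{n\ge1}g_n$ satisfies
$$2k\sum_{i\ge3k}v_i\le G\le2k .$$
Hence $\|g\|_2^2\le2k$, and $k=o(G^2)$ as $k\to\infty$.

If $a$ occurs only finitely often, then only finitely many $Z_n$ are nonzero, and $\sum_{n\ge1}z_n=G+\sum_{n\ge1}Z_n$. On that event $\sum_{n=1}^ND_n\to-G$. Fatou's lemma gives
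$$G^2\,\Pr(a\text{ occurs finitely often})\le\sup_N\mathbb E\Big(\sum_{n=1}^ND_n\Big)^2\le\sup_NQ_N.\tag{2}$$

*Its second moment.* We have $y_n\ge\sum_{m<n}w_{n-m}\mathrm{Ind}[a\in S_m]$, because the normalizing sum is at most 1. Also, $Z_m=0$ unless $a\in S_m$. Lemma 4.1 and then Cauchy–Schwarz give
$$\lambda\,\mathbb E[Z_n^2\mid\text{past}]=\frac{\lambda z_n^2}{q_n}\le\frac{z_n^2}{y_n}+2z_n^2\le\sum_{m<n}\frac{v_{n-m}^2}{w_{n-m}}Z_m^2+2z_n^2 .$$
Taking expectations and summing over $n$, we obtain
$$\lambda Q_N\le\rho\,(2k+Q_N)+2\sum_{n=1}^N\mathbb Ez_n^2.\tag{3}$$

Regard $z$, $g$, and $D$ as sequences indexed by $n\ge1$. By definition $z=g+v*(z+D)$, and iterating this relation gives $z=g+u*g+u*D$. The part $g+u*g$ is deterministic, and $\|u*g\|_2\le\|u\|_2\|g\|_1=\sqrt\sigma\,G$. By orthogonality of the $D_n$,
$$\sum_{n=1}^N\mathbb Ez_n^2\le\left(\sqrt{2k}+\sqrt\sigma\,G\right)^2+\sigma Q_N.\tag{4}$$
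Combining (3) and (4), for every $N$,
$$(\lambda-\rho-2\sigma)\,Q_N\le2k\rho+2\left(\sqrt{2k}+\sqrt\sigma\,G\right)^2=(2\sigma+o(1))\,G^2,$$
where the $o(1)$ term refers to $k\to\infty$ and does not depend on $N$. Since $\lambda-\rho-2\sigma>6\sigma$, we have $\sup_NQ_N<G^2/3$ for large $k$. Now apply (2). $\square$

### 4.3 An explicit counterexample

**Theorem 4.3.** *Let $0<p<1$ and $0<\beta\le\sqrt\theta/10$. The weights*
$$w_i=\frac\beta i\prod_{j=1}^{i-1}\left(1-\frac\beta j\right)$$
*are positive and strictly decreasing, and they sum to 1. From any initial history on exactly three elements, the process tips with probability strictly between 0 and 1.*

For instance, $p=1/2$ and $\beta=1/20$ give a counterexample to Theorem 5.3 of [2].

*Proof.* These weights form the Sibuya distribution [10]. We have $w_{i+1}/w_i=(i-\beta)/(i+1)\in(0,1)$, and the binomial series gives $\sum_iw_ix^i=1-(1-x)^\beta$. So the weights decrease and sum to 1.

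Apply Lemma 4.2 with $v=w$, so that $\rho=1$. The tail $\sum_{i\ge n}w_i=\prod_{j<n}(1-\beta/j)$ has order $n^{-\beta}$ with $\beta<1/4$, so the tail condition holds.

The generating function of $u$ is $(1-x)^{-\beta}-1$. Hence $u_1=\beta$ and, for $i\ge2$,
$$\frac{u_i}{u_{i-1}}=1-\frac{1-\beta}i\le1-\frac3{4i}\le\left(\frac i{i+1}\right)^{3/4},$$
by Bernoulli's inequality. Thus $u_i\le\beta\,(2/(i+1))^{3/4}$, and
$$\sigma\le2^{3/2}\beta^2\int_1^\infty x^{-3/2}\,dx<6\beta^2.$$
It follows that $\rho+8\sigma<1+0.48\,\theta<\lambda$, so coexistence has positive probability. Tipping has positive probability by Theorem 3.2(i). $\square$

### 4.4 No smaller moment suffices

Choosing $v$ with a heavier tail than $w$ gives counterexamples for every power-law exponent between 1 and 2.

**Theorem 4.4.** *Let $0<p<1$ and $1<\alpha<2$. There is $L_0=L_0(p,\alpha)$ such that the following holds for $L\ge L_0$. With weights proportional to $(i+L)^{-\alpha}$ and any initial history on exactly three elements, the process tips with probability strictly between 0 and 1.*

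*Proof.* Choose $\beta$ with $\alpha-1<2\beta<1$. For $L\ge1$, let $w$ and $\nu$ be the probability distributions proportional to $(j+L)^{-\alpha}$ and $(j+L)^{-1-\beta}$. We apply Lemma 4.2 with $v=(1-\varepsilon)w+\varepsilon\nu$. Comparison of sums with integrals gives
$$v_1\le\frac1L,\qquad \sum_{j\ge n}\nu_j\ge2n\nu_n,\qquad \sum_{j\ge n}\nu_j\ge\left(1+\frac nL\right)^{-\beta}.\tag{5}$$
The last bound gives the tail condition.

For fixed $s>1$, the sum $\sum_{j\ge1}(j+L)^{-s}$ is within constant factors of $L^{1-s}$. Using this with $s=\alpha$, $1+\beta$, and $2+2\beta-\alpha$ shows that $\sum_j\nu_j^2/w_j$ is bounded uniformly in $L$. Since $\rho\le1+\varepsilon^2\sum_j\nu_j^2/w_j$, we can fix $\varepsilon\in(0,1)$ so that $\rho\le(1+\lambda)/2$ for all $L$.

It remains to show that $\sigma\to0$ as $L\to\infty$. For $0<\xi\le\pi$, let $\phi(\xi)=\sum_jv_je^{\mathrm ij\xi}$. For any sequence $b_j$ decreasing to 0, summation by parts gives
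$$\Big|\sum_{j\ge n}b_je^{\mathrm ij\xi}\Big|\le\frac{b_n}{\sin(\xi/2)}\le\frac{\pi b_n}{\xi}.$$
Applied to $v$, this yields $|\phi(\xi)|\le\min\{1,\pi/(L\xi)\}$. Applied to $\nu$ with $n=\lceil\pi/\xi\rceil\le2\pi/\xi$, together with (5), it yields
$$1-\operatorname{Re}\phi(\xi)\ge\varepsilon\sum_{j\ge n}\nu_j(1-\cos j\xi)\ge\varepsilon\Big(\sum_{j\ge n}\nu_j-n\nu_n\Big)\ge\frac\varepsilon2\left(1+\frac{2\pi}{L\xi}\right)^{-\beta}.$$

For $0<r<1$, the sequence $rv+r^2v*v+\cdots$ has Fourier transform $r\phi/(1-r\phi)$, whose modulus is at most $|\phi|/(1-\operatorname{Re}\phi)$. Apply Parseval's identity, let $r\uparrow1$ by monotone convergence, and substitute $x=L\xi$:
$$\sigma\le\frac1\pi\int_0^\pi\frac{|\phi|^2}{(1-\operatorname{Re}\phi)^2}\,d\xi\le\frac4{\pi\varepsilon^2L}\int_0^\infty\min\left\{1,\frac{\pi^2}{x^2}\right\}\left(1+\frac{2\pi}x\right)^{2\beta}dx .$$
The last integral is finite because $2\beta<1$. So $\sigma=O(1/L)$, and Lemma 4.2 applies for large $L$. Theorem 3.2(i) again gives tipping positive probability. $\square$

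Given $0\le\delta<1$, any $\alpha\in(1+\delta,2)$ thus provides a counterexample with $\sum_ii^\delta w_i<\infty$.

## 5 RELATED WORK

The CRU model and the strategy of bounding the probability of an infinite run are due to Benson, Kumar, and Tomkins [2]. They build on the single-item analysis of Anderson et al. [1]. Theorem 3.2(i) is the conclusion that their strategy supports, and Theorem 3.2(iii) gives the recurrence of elements that they deduce from [1]. Chierichetti, Kumar, and Tomkins [6] later studied single-item copying with power-law weights and proved tipping for exponents above 2.

The closest earlier proof to that of Theorem 3.2(ii) is by Broutin et al. [5, Theorem 1]. They treat single items with independent, identically distributed lags of finite mean, using a streak counter and a positive infinite product. Our argument has the same outline. Lemma 3.1 adapts it to pairs, and (1) accounts for the changing normalization. Such counters, known as house-of-cards chains, are standard for processes with long memory. Divergence conditions like that of Theorem 3.3 appear in the work of Berbee [3] and of Comets, Fernández, and Ferrari [7].

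Hammond and Sheffield [9] showed that heavy tails can preserve diversity in single-item copying from an infinite past. Their criterion is square-summability of the renewal sequence, which for power laws holds when $1<\alpha<3/2$ and fails when $\alpha>3/2$. Blath et al. [4] found the same transition in seed bank models. We take the quantity $\sigma$, and the use of Parseval's identity to bound it, from [9]. Reweighting by inverse probabilities and then bounding a second moment is a classical method in oriented percolation; see Cox and Durrett [8]. What is specific to the CRU model is the advantage $\lambda>1$, which allows $v\ne w$ and so reaches every $\alpha<2$.

## 6 DISCUSSION

For a history with at least two different pairs, summability of the weights decides whether tipping is possible. It does not make tipping certain. A finite first moment does, and for $0<p<1$ no smaller power moment does.

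Several questions are not settled here. We have no necessary and sufficient condition for tipping with probability 1. In particular, Theorem 3.3 covers inverse-square weights only when the constant is small. Our counterexamples do not cover $p=1$, where rare elements have no advantage. Finally, for divergent weights, the text surrounding the theorem in [2] also asserts that every possible pair occurs infinitely often. Theorem 3.2(iii) proves this for pairs that occur at least once, and we make no claim that every two elements must eventually meet.
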